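# The transmission coefficient distribution of random media of point scatterers without the isotropy assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting transmission coefficient distribution for the 2D Helmholtz equation in a layered periodic slab containing $N$ randomly placed lossless point scatterers, whose strengths have an arbitrary distribution. The number $M$ of propagating modes and the layer thickness in wavelengths tend to infinity, $N/M\to c$, and the period stays away from integer multiples of the wavelength. Neither isotropy nor weak scattering is assumed, and evanescent waves are retained. The limit is characterized by a nonlinear transport problem, with a polynomial error bound for its Stieltjes transform. It never coincides with the isotropic law of Jin, Nadakuditi and Michielssen. The ratio of the two means lies between $1$ and $\pi^2/8$, and tends to $\pi^2/8$ in deep media. Deep media obey the bimodal DMPK law, even when $c$ grows like a small power of the smaller of $M$ and the layer thickness. At perfect transmission the limit has an atom of mass $1-c$ for $c<1$, and a square-root law for the mass of open channels for every $c>1$. Under a moment condition we also find the critical law at $c=1$.

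## 1. Introduction

A thick lossless random medium reflects most incident wavefronts, yet it is expected to transmit a few of them almost completely. This prediction comes from the theory of Dorokhov and of Mello, Pereyra and Kumar (DMPK), in which the transmission coefficients have a density proportional to $1/(\tau\sqrt{1-\tau})$ [2–4]. It underlies wavefront shaping experiments such as [5].

Jin, Nadakuditi and Michielssen [1] asked how this law arises in a medium made of individual point-like scatterers. They replaced the singular vectors of each scatterer's transfer matrix by isotropically random ones and applied free probability. For $c$ scatterers per mode they obtained a law with mean $1/(1+cB_2)$, where $B_2$ is the mean squared scattering strength. The ratio of its second moment to its first tends to $2/3$ as $c\to\infty$. They conjectured that this law approximates the physical one. They left open the size of the error, the large-$c$ form of the law, and the existence of a density at perfect transmission.

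The closest later work is that of Gaspard and Goetschy [6]. Building on Nazarov's method [7], they used a replica saddle point to derive a transport equation of Eilenberger type [8] for a weak Gaussian potential. They also stressed that isotropy fails in thin slabs. The rigorous results that we know of concern other models or limits: weak disorder at a fixed number of channels [9], invariant ensembles and Haar products [10, 11], Gaussian band matrices [12], and quantum dots [13].

In this paper we treat the wave equation with point scatterers directly. We assume that the period, in wavelengths, is large and stays away from the integers, and that the layers are many wavelengths thick. The scatterers may be as strong as energy conservation allows. Any number of them may share a layer, so the sparsity condition suggested in [1] is not needed. Theorem 1 identifies the limit through a version of the equation of [6], written in angle variables, whose optical thickness is determined self-consistently from the scatterer distribution. Theorem 2 shows that the isotropic law is never exact and bounds the error in its mean by the sharp factor $\pi^2/8$. Theorem 3 proves the DMPK law in deep media, including finite media whose depth grows at a small polynomial rate. Theorem 4 locates a transition at $c=1$, independent of the material, in the behavior near perfect transmission. We do not treat cylinders of positive radius or depths near the localization length.

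What replaces isotropy is the curvature of the circle of propagating wavevectors, used in the spirit of Zygmund [14]. Together with translation invariance, it makes quadratic forms in the mode vector of one scatterer concentrate, although that vector has only two random coordinates. This lets us apply the leave-one-out method [15] to a factorized interaction matrix. Such factorizations were used heuristically in [16]. Our stability argument uses a symmetric positive operator, as in the theory of the matrix Dyson equation [17]. Self-consistent equations were used to pass beyond the kinetic scale for the weakly disordered Anderson model in [18].

Section 2 describes the medium. Section 3 introduces the transport problem, and Section 4 reduces the wave problem to a coarse-grained random matrix. Section 5 proves the limit theorem, and Section 6 derives the properties of the limit. Four technical arguments are given in the Appendices.

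## 2. Setup

We choose units in which the wavelength is $\lambda=2\pi$. The slab is $D$-periodic in $x$ and occupies $0\le y<L=N_{\sf lay}\ell$. Put $R=D/\lambda$. Throughout we assume
$$R\ge2,\qquad \ell\ge1,\qquad \operatorname{dist}(R,\mathbb Z)\ge d_0 \tag{1}$$
for a fixed $d_0>0$. The last condition keeps all modes away from cutoff.

Each of the $N_{\sf lay}$ layers of thickness $\ell$ contains $k\ge1$ scatterers, uniformly distributed in that layer. Thus there are $N=kN_{\sf lay}$ positions $\rho_j=(x_j,y_j)$. Scatterer $j$ has a real parameter $\kappa_j$, the cotangent of its phase shift, with an arbitrary law $\eta$. All these variables are independent.

For $n\in\mathbb Z$ let $\mu_n=\sqrt{1-n^2/R^2}$, taken positive or positive imaginary, and let $w_n=1/(\pi R\mu_n)$. The $M=2\lfloor R\rfloor+1$ modes with $|n|<R$ propagate, with wavevectors $\pm\mathbf k_n$, where $\mathbf k_n=(n/R,\mu_n)$. The outgoing field of a periodic point source is
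$$H(x,y)=\sum_{m\in\mathbb Z}H_0^{(1)}\big(|(x-mD,y)|\big)=\sum_{n\in\mathbb Z}w_ne^{inx/R+i\mu_n|y|}. \tag{2}$$
The Helmholtz equation with point scatterers is equivalent to the Foldy–Lax system [19], whose matrix is
$$A_{jl}=H(\rho_j-\rho_l)\quad(j\ne l),\qquad A_{jj}=1+i\kappa_j+\Delta,\qquad \Delta=\sum_{m\ne0}H_0^{(1)}(|m|D).$$
Hankel asymptotics, summation by parts and (1) give $\Delta=O(R^{-1/2})$. The real part of (2) at the origin gives $1+\operatorname{Re}\Delta=\sum_{|n|<R}w_n$.

Let $W$ be the $N\times M$ matrix $W_{jn}=\sqrt{w_n}\,e^{i\mathbf k_n\cdot\rho_j}$. The transmission and reflection matrices are
$$S_{21}=I-W^*A^{-1}W,\qquad S_{11}=-W^TA^{-1}W. \tag{3}$$
Since $A+A^*=WW^*+\overline WW^T$, we have $S_{21}^*S_{21}+S_{11}^*S_{11}=I$. The same identity shows that $\ker A=\ker A^*$ is orthogonal to the ranges of $W$ and $\overline W$. If $A$ is singular, we invert it on the orthogonal complement of its kernel.

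For a single scatterer, the nonzero singular value of $S_{11}$ tends to $\alpha=(1+\kappa^2)^{-1/2}$ as $R\to\infty$. This is the scattering strength of [1], and $B_2=\mathbb E\alpha^2$.

### 2.A. The transmission coefficient distribution

Let $\tau_1\ge\dots\ge\tau_M$ be the eigenvalues of $S_{21}^*S_{21}$, and let $f_M=M^{-1}\sum_i\delta_{\tau_i}$. For a measure $f$ on $[0,1]$ define
$$J[f](\phi)=\int\frac{a\tau}{1+a^2(1-\tau)}\,f(d\tau),\qquad a=\tan\frac\phi2,\quad 0<\phi<\pi . \tag{4}$$
The angle $\phi$ is the variable of [7]. For a probability measure,
$$\int\frac{f(d\tau)}{1+a^2(1-\tau)}=\frac{1+aJ[f]}{1+a^2}, \tag{5}$$
so $J[f]$ is equivalent to the Stieltjes transform and determines $f$. The DMPK measure $d\tau/(2\tau\sqrt{1-\tau})$ has transform $\phi/2$.

The isotropic law has a short description in these terms. At $z=-e^{i\phi}$, the function $\xi_h(z)$ of [1] equals $-(1-iJ)/2$. Their $S$-transform formula [1, Eq. (33)] then becomes
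$$\phi=\Psi(J),\qquad \Psi(J)=2\arctan J+2c\,\mathbb E\frac{J}{\kappa^2+1+J^2}. \tag{6}$$
The transform $J_{\sf iso}(\phi)$ of the isotropic law is the branch starting from $0$, that is, the smallest positive root of (6).

For matrices and operators, $\operatorname{Re}Z=(Z+Z^*)/2$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Put $\Lambda=c+1/(cB_2)$. We write $X\lesssim Y$ for $X\le C\Lambda^pY$. Here $C$ depends only on $\phi$ and $d_0$, the exponent $p$ is absolute, and both may change from line to line.

## 3. Background: a transport problem and its properties

### 3.A. The equations for the angles

Write
$$\langle F\rangle=\frac2\pi\int_0^1\frac{F(\mu)\,d\mu}{\sqrt{1-\mu^2}},\qquad\text{so that}\quad \langle1\rangle=1,\quad\langle\mu\rangle=\frac2\pi,\quad\langle\mu^2\rangle=\frac12 .$$
Given $c>0$ and $\phi\in(0,\pi)$, we seek a number $q\ge1$ and a continuous nondecreasing function $\psi:[0,1]\to[0,\phi]$. They determine angles $\theta^\pm_\mu(s)$, for $0<\mu\le1$, by
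$$\mu\,\partial_s\theta_\mu^\pm=\pm h\sin(\psi-\theta_\mu^\pm),\qquad\theta^+_\mu(0)=0,\quad\theta^-_\mu(1)=\phi,\qquad h=\frac{4c}\pi\,\mathbb E\frac q{\kappa^2+q^2}. \tag{7}$$
Put
$$\chi=\frac{\theta^-+\theta^+}2,\qquad\beta=\frac{\theta^--\theta^+}2,\qquad t=\tan\beta,\qquad\zeta=\frac{e^{i\chi}}{\cos\beta}.$$
We call $(\psi,q)$ a *solution* if
$$qe^{i\psi(s)}=\langle\zeta(s)\rangle\quad\text{for all }s,\qquad\text{and we then set}\quad J(\phi)=\frac\pi2\langle\mu\,t(s)\rangle . \tag{8}$$

Some facts hold for every pair $(\psi,q)$, whether or not it satisfies (8). Comparison for scalar differential equations gives
$$0\le\theta^+\le\psi\le\theta^-\le\phi,$$
and shows that the intervals $[\theta^+_\mu(s),\theta^-_\mu(s)]$ increase with $\mu$. In particular $|\chi-\psi|\le\beta\le\phi/2$. Hence
$$\operatorname{Re}(e^{-i\psi}\zeta)\ge1,\quad|\operatorname{Im}(e^{-i\psi}\zeta)|\le t,\quad\zeta(0)=1+it(0),\quad\zeta(1)=e^{i\phi}(1-it(1)). \tag{9}$$
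Differentiation in $s$ gives
$$\mu\zeta'=ih\,t\,e^{i\psi},\qquad\mu t'=h\operatorname{Im}(e^{-i\psi}\zeta),\qquad\mu\chi'=h\sin\beta\cos(\chi-\psi). \tag{10}$$

**Lemma 1.** *There is exactly one solution. The number $J(\phi)$ is independent of $s$ and continuous in $c$.*

*Proof.* For $1\le q\le\sec(\phi/2)$ let $Z=\langle\zeta\rangle$, and map $(\psi,q)$ to $(\arg Z,|Z(0)|)$. We have $1\le|Z|\le\sec(\phi/2)$ and $0\le\arg Z\le\phi$.

By (10), $\operatorname{Im}(e^{-i\phi/2}\zeta')\ge|\zeta'|\cos(\phi/2)$, so $\int_0^1|\zeta'|\,ds$ is bounded uniformly in $\mu$. By Fubini's theorem $Z$ is absolutely continuous, with
$$Z'=ih\langle t/\mu\rangle e^{i\psi}. \tag{11}$$
By (9) and (11), $\arg Z$ is nondecreasing. Thus the map preserves our closed convex set of pairs. It is continuous in the uniform norm by dominated convergence. Its image is precompact because
$$|\zeta_\mu(s)-\zeta_\mu(s')|\le C\min(1,h|s-s'|/\mu). \tag{12}$$
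Schauder's theorem gives a fixed point. There $Z'$ is perpendicular to $Z$ by (11), so $|Z|$ is constant and (8) holds.

Equations (8) and (10) give $\langle\mu t\rangle'=0$. Uniqueness is proved after Lemma 3, and is not used before that point. Uniqueness and the compactness given by (12) imply continuity in $c$. ∎

**Lemma 2.** *For a solution put $\bar t=\sqrt{q^2-1}$, $\psi_0=\arctan\bar t$ and $Y_\mu=\cot(\theta^+_\mu(1)/2)$. Then*
$$\langle t(0)\rangle=\langle t(1)\rangle=\bar t,\qquad\psi(0)=\phi-\psi(1)=\psi_0,\qquad0<\tfrac2\pi J\le\bar t<J, \tag{13}$$
$$\tfrac4\pi J\,(h-2-\pi)\le\phi\le\tfrac4\pi J\,(h+2), \tag{14}$$
$$\coth\frac h{2\mu}-\frac1q\le Y_\mu\le\frac{\coth(h/2\mu)+1/q}{\sin\psi_0}, \tag{15}$$
$$c\,\mathbb E\frac{q^2}{\kappa^2+q^2}\le1+\frac{3\pi}4h\le1+\frac{3c}q. \tag{16}$$

*Proof.* Put $Z_2=2\langle\mu^2\zeta\rangle$ and $\hat J=4J/\pi$. By (9) and (10),
$$Z_2'=ih\hat Je^{i\psi},\qquad1\le|Z_2|\le1+\hat J,\qquad|\operatorname{Im}(e^{-i\psi}Z_2)|\le\hat J.$$
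Thus $(\arg Z_2)'\le h\hat J$, while $\arg Z_2(0)$ and $\phi-\arg Z_2(1)$ are at most $\hat J$. This is the right half of (14). The left half follows from
$$h\hat J=\big[\operatorname{Im}(e^{-i\psi}Z_2)\big]_0^1+\int_0^1\operatorname{Re}(e^{-i\psi}Z_2)\,d\psi\le2\hat J+\phi(1+\hat J).$$

The equalities in (13) follow from (8) and (9). Since $\mu\le1$ we have $\bar t\ge2J/\pi$, and $J>0$ by (14). Hence $\psi_0>0$, and Gronwall's inequality gives $\theta^+<\psi<\theta^-$. It follows that $t_\mu(1)$ is strictly increasing in $\mu$. Chebyshev's integral inequality then gives $\bar t<J$.

Let $\theta_*$ solve $\mu\theta_*'=h\sin(\psi_0-\theta_*)$ with $\theta_*(0)=0$. Since $\psi_0\le\psi\le\pi-\psi_0$, it is a subsolution of the equation for $\theta^+$. Therefore
$$\theta^+\ge\theta_*,\qquad\cot\frac{\theta_*(s)}2=\frac{\coth(hs/2\mu)+1/q}{\sin\psi_0}. \tag{17}$$
This gives the upper bound in (15). Next, since $|\cos\psi|\le1/q$, the function $Y=\cot(\theta^+/2)$ satisfies
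$$-\frac{2\mu}hY'=(Y^2-1)\sin\psi-2Y\cos\psi\le(Y+1/q)^2-1 .$$
As $Y(0+)=\infty$, comparison gives the lower bound.

Finally,
$$t_\mu(1)=Y_\mu-\frac{1+Y_\mu^2}{a+Y_\mu}. \tag{18}$$
Thus $q\sin\psi_0=\bar t\le\langle Y\rangle$. With (15) and $\coth x\le1+1/x$, this gives $q\le3+4/(\pi h)$. Multiply by $\pi h/4$ and use $h\le4c/(\pi q)$ to obtain (16). ∎

### 3.B. Green's functions and stability

Let $\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For a $2\times2$ matrix put
$$Z^\sharp=\Omega\overline Z\Omega^{-1},\qquad[Z]=Z+Z^\sharp.$$
The matrices with $Z=Z^\sharp$ form the quaternions $\mathbb H$, which contain $I$, $\Omega$ and $i\sigma$. For $Z\in\mathbb H$, both $\operatorname{Re}Z$ and $|Z|^2=Z^*Z$ are scalars. For any $Z$,
$$\operatorname{Re}[Z]=\operatorname{Re}\operatorname{tr}Z,\qquad|[Z]|\le\|Z\|_1 .$$
The inequality follows from the equality after multiplying $Z$ by a suitable unit quaternion.

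Let $\Theta$ be the Heaviside function, with $\Theta(0)=1/2$. On $L^2([0,1];\mathbb C^2)$ consider the operator with kernel
$$\Gamma(s,s')=\begin{pmatrix}a&\Theta(s'-s)\\-\Theta(s-s')&0\end{pmatrix}.$$
Then $\operatorname{Re}\Gamma=a\,\mathbf e\mathbf e^*$, where $\mathbf e$ is the constant function $(1,0)^T$.

Call a measurable $Q:[0,1]\to\mathbb H$ *admissible* if it is bounded and $u=\operatorname{Re}Q$ has a positive lower bound. Define
$$\Sigma_Q=\frac{2c}\pi\mathbb E(i\kappa\sigma+Q)^{-1},\qquad\omega_Q=\frac{2c}\pi\mathbb E|i\kappa\sigma+Q|^{-2}.$$
Direct calculation and Cauchy–Schwarz give, for admissible $Q$ and $P$,
$$\operatorname{Re}\Sigma_Q=\omega_Qu,\qquad\operatorname{Re}\Sigma_Q^{-1}\ge u/c,\qquad|\Sigma_Q-\Sigma_P|\le\sqrt{\omega_Q\omega_P}\,|Q-P|. \tag{19}$$
We may therefore define
$$T_\mu=(\mu\Sigma_Q^{-1}+\Gamma)^{-1},\qquad G_\mu^Q=\Gamma-\Gamma T_\mu\Gamma,\qquad m_\mu(Q)=\mathbf e^*T_\mu\mathbf e=G^Q_\mu(1,1)_{22}. \tag{20}$$
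The kernel of $\Gamma T_\mu\Gamma$ is continuous, so $G^Q_\mu$ is defined pointwise. The resolvent identity holds pointwise as well:
$$G^Q_\mu-G^P_\mu=\mu^{-1}G^P_\mu(\Sigma_P-\Sigma_Q)G^Q_\mu . \tag{21}$$

We have $G=\Gamma-\Gamma\Sigma_QG/\mu$. Hence, for $0<s<1$, each column $F$ of $G(\cdot,s)$ solves
$$\mu F'=\sigma\Sigma_QF,\qquad F_2(0)=0,\qquad F_1(1)\cos\tfrac\phi2+F_2(1)\sin\tfrac\phi2=0 \tag{22}$$
away from $s$. At $s$ the matrix $G(\cdot,s)$ jumps by $-\sigma$, and $G(s,s)$ is the mean of its two limits. Integrating $(\tfrac12F^*\sigma F)'=\omega_Qu|F|^2/\mu$ gives the Ward identity
$$\operatorname{Re}\operatorname{tr}G_\mu(s,s)=\frac1\mu\int_0^1(\omega_Qu)(s')\,\|G_\mu(s',s)\|_2^2\,ds'+\frac{\sin\phi}2\|G_\mu(1,s)\|_2^2 . \tag{23}$$
For the second column $F$ of $G_\mu(\cdot,1)$ we have $T_\mu\mathbf e=\Sigma_QF/\mu$. Thus $\operatorname{Re}m_\mu=\mu^{-1}\int\omega_Qu|F|^2+a|m_\mu|^2$, which gives
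$$|m_\mu|\le1/a,\qquad\mu^{-1}\int\omega_Qu|F|^2\le1/a. \tag{24}$$

Now take a solution $(\psi,q)$ and put
$$P=q(\sin\psi+\Omega\cos\psi),\qquad v=\operatorname{Re}P\ge\bar t>0.$$
Then $\omega_P=h/(2q)$, and
$$\sigma\Sigma_P=\frac h2U(\psi)+\text{an imaginary constant},\qquad U(\psi)=\begin{pmatrix}\cos\psi&\sin\psi\\\sin\psi&-\cos\psi\end{pmatrix}.$$
The constant multiplies $G(s,s')$ by a phase equal to $1$ on the diagonal. We omit this phase.

Let $\mathbf n(\theta)=(\cos\frac\theta2,\sin\frac\theta2)^T$, so that $U(\psi)\mathbf n(\theta)=\mathbf n(2\psi-\theta)$. By (7), the differential equation in (22) has the solutions
$$r^+\mathbf n(\theta^+)\quad\text{and}\quad r^-\mathbf n(\theta^-+\pi),\qquad\text{where}\quad2\mu(\log r^\pm)'=\pm h\cos(\psi-\theta^\pm).$$
They satisfy the conditions at $0$ and at $1$, respectively. We normalize their constant Wronskian $r^+r^-\cos\beta$ to be $1$. Then
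$$G^P_\mu(s,s')=\begin{cases}r^+(s)r^-(s')\,\mathbf n(\theta^+(s))\,\mathbf n(\theta^-(s'))^T\sigma,&s<s',\\-r^-(s)r^+(s')\,\mathbf n(\theta^-(s)+\pi)\,\mathbf n(\theta^+(s')+\pi)^T\sigma,&s>s'.\end{cases} \tag{25}$$
Since $[\sigma]=0$, we obtain $[G^P_\mu(s,s)]=(\sin\chi+\Omega\cos\chi)/\cos\beta$. Also $m_\mu(P)=(a-t_\mu(1))/(1+a^2)$. Thus (8) says that
$$P(s)=\langle[G^P(s,s)]\rangle,\qquad\frac\pi2\langle\mu\,m(P)\rangle=\frac{a-J}{1+a^2}. \tag{26}$$

By (25), the kernel
$$\mathcal L(s,s')=\omega_P\big\langle\mu^{-1}\|G^P_\mu(s,s')\|_2^2\big\rangle$$
is symmetric. By (23) and (26),
$$v=\mathcal Lv+g,\qquad g(s)=\frac{\sin\phi}2\big\langle\|G^P_\mu(1,s)\|_2^2\big\rangle. \tag{27}$$
Appendix A shows that, as an operator on $L^2[0,1]$,
$$\|\mathcal L\|<1,\qquad(1-\|\mathcal L\|)^{-1}\lesssim1. \tag{28}$$

Write $\langle\cdot\rangle_{\mu_0}$ for the integral $\langle\cdot\rangle$ restricted to $\mu\ge\mu_0$.

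**Lemma 3.** *Let $Q$ be admissible with $u=\operatorname{Re}Q\ge\epsilon$, and let $0\le\mu_0<1$. Suppose that almost everywhere*
$$Q(s)=E(s)+\langle[G^Q(s,s)]\rangle_{\mu_0},\qquad\operatorname{Re}E\ge0.$$
*Put $d=|Q-P|^2/u$. Then*
$$\|d\|_{L^2}\lesssim\frac{(\sup|E|+\mu_0)^2}\epsilon,\qquad\int_0^1\frac{ds}u\lesssim1+\|d\|_{L^2},\qquad\langle\mu|m(Q)-m(P)|\rangle\lesssim\|d\|_{L^2}^{1/2}.$$

*Proof.* Since $\operatorname{Re}E\ge0$, the integral $\langle\cdot\rangle_{\mu_0}$ of the first term on the right of (23) is at most $u(s)$. By (19), (21) and Cauchy–Schwarz,
$$\begin{aligned}\big|\langle[G^Q-G^P](s,s)\rangle_{\mu_0}\big|&\le\Big\langle\frac1\mu\int\|G^P(s,s')\|_2\,\|G^Q(s',s)\|_2\,\big(\sqrt{\omega_P\omega_Q}\,|Q-P|\big)(s')\,ds'\Big\rangle_{\mu_0}\\&\le\sqrt{u(s)\,(\mathcal Ld)(s)}.\end{aligned} \tag{29}$$
The directions $\mu<\mu_0$ contribute at most $C\mu_0$ to the first equation in (26). Hence
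$$\sqrt d\le\epsilon^{-1/2}(\sup|E|+C\mu_0)+\sqrt{\mathcal Ld}.$$
Taking $L^4$ norms and using (28) proves the first bound.

The second bound follows from $1/u\le2/v+4d/v^2$, because $v\ge\bar t$ and $1/\bar t\lesssim1$ by (13) and (14).

For the third, apply (21) at $(1,1)$ and use (24):
$$|m_\mu(Q)-m_\mu(P)|^2\le\frac{\omega_P}{a\mu}\int\|G^P_\mu(1,s)\|_2^2\,d(s)\,ds.$$
Multiply by $\mu^2$, average, and use $g\le v\le q$. ∎

If $Q$ comes from a second solution, Lemma 3 applies with $E=0$ and $\mu_0=0$ and gives $Q=P$. This completes the proof of Lemma 1.

## 4. A coarse-grained model for the interaction matrix

In this section $c=N/M$. Put
$$\mathcal W=\begin{pmatrix}W&0\\0&\overline W\end{pmatrix},\qquad\mathcal H_0=\begin{pmatrix}0&A\\-A^*&0\end{pmatrix},\qquad\mathcal H=\mathcal H_0+a\mathcal W\mathcal W^*.$$
We also regard $\mathcal H$ as an $N\times N$ array of $2\times2$ blocks. By (3), the matrix $\mathcal S=\mathcal W^*\mathcal H_0^{-1}\mathcal W$ is skew-Hermitian with eigenvalues $\pm i\sqrt{1-\tau_i}$. Since $\mathcal W^*\mathcal H^{-1}\mathcal W=\mathcal S(1+a\mathcal S)^{-1}$,
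$$\Phi:=\frac1{2M}\operatorname{tr}\mathcal W^*\mathcal H^{-1}\mathcal W=\frac{a-J[f_M]}{1+a^2}. \tag{30}$$

We first add damping. Let $\mathcal G=(\mathcal H+\epsilon)^{-1}$ and $\Phi_\epsilon=(2M)^{-1}\operatorname{tr}\mathcal W^*\mathcal G\mathcal W$.

**Lemma 4.** *For every configuration and every $\epsilon>0$,*
$$|\Phi-\Phi_\epsilon|\le\frac{5\epsilon}{aM}\operatorname{Re}\operatorname{tr}\mathcal G.$$

*Proof.* Discarding $\ker A\oplus\ker A$ only decreases the right side, so we may assume that $\mathcal H$ is invertible. Put $x=\operatorname{Re}\operatorname{tr}\mathcal G$. Then
$$x=\epsilon\|\mathcal G\|_2^2+a\|\mathcal W^*\mathcal G\|_2^2=\epsilon\|\mathcal G\|_2^2+a\|\mathcal G\mathcal W\|_2^2.$$
At most $4\epsilon^2\|\mathcal G\|_2^2\le4\epsilon x$ singular values of $\mathcal H$ lie below $\epsilon$. So $\epsilon\mathcal H^{-1}$ is a contraction plus a matrix of rank at most $4\epsilon x$. It follows that
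$$\mathcal W^*(\mathcal H^{-1}-\mathcal G)\mathcal W=\epsilon\,\mathcal W^*\mathcal G(1+\epsilon\mathcal H^{-1})\mathcal G\mathcal W$$
is a matrix of trace norm at most $2\epsilon x/a$ plus one of rank at most $4\epsilon x$.

Both $Z=\mathcal W^*\mathcal G\mathcal W$ and $Z=\mathcal W^*\mathcal H^{-1}\mathcal W$ satisfy $\operatorname{Re}Z\ge aZ^*Z$, so their difference has norm at most $2/a$. By Weyl's inequalities for singular values, its trace norm is at most $10\epsilon x/a$. ∎

From now on let
$$\epsilon=\min(R,\ell)^{-1/p_1},\qquad\mu_0=\epsilon^{10},\qquad K=\lceil\epsilon^{-50}\rceil,\qquad\delta=R^{-1/2}+\ell^{-1/4}.$$
The absolute constant $p_1$ is taken so large that
$$R^{-1/2}\le\mu_0,\qquad\ell\ge\mu_0^{-4},\qquad K^p\delta\le C\epsilon^2$$
for each of the finitely many exponents $p$ below. These exponents do not depend on $p_1$. We assume $\epsilon\le1/2$, since the estimate of Theorem 1 is otherwise trivial.

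Put $s_j=1-y_j/L$. Cut $[0,1]$ into $K$ equal intervals, and let $b_j$ be the index of the one containing $s_j$. Let $\mathcal N=\{n:|n|<R,\ \mu_n\ge\mu_0\}$. Define
$$\Gamma_K(b,b')=\begin{pmatrix}a&\Theta(b'-b)\\-\Theta(b-b')&0\end{pmatrix}+\frac{\delta_{bb'}}K,$$
$$\widetilde{\mathcal H}_{jl}=i\kappa_j\sigma\,\delta_{jl}+\sum_{n\in\mathcal N}w_n\big[e^{i\mathbf k_n\cdot(\rho_j-\rho_l)}\Gamma_K(b_j,b_l)\big],$$
where the square bracket is $Z+Z^\sharp$ as before. Let $\widetilde{\mathcal W}$ consist of the columns of $\mathcal W$ with $n\in\mathcal N$. Put
$$\widetilde{\mathcal G}=(\widetilde{\mathcal H}+\epsilon)^{-1},\qquad\widetilde\Phi=(2M)^{-1}\operatorname{tr}\widetilde{\mathcal W}^*\widetilde{\mathcal G}\widetilde{\mathcal W}.$$
Appendix B proves
$$\mathbb E|\Phi_\epsilon-\widetilde\Phi|+M^{-1}\mathbb E|\operatorname{tr}(\mathcal G-\widetilde{\mathcal G})|\lesssim\epsilon^{1/2}. \tag{31}$$

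The new matrix factorizes. Let $\mathbf k$ range over the directions $\pm\mathbf k_n$ with $n\in\mathcal N$, and write $w_{\mathbf k}=w_n$ and $\mu_{\mathbf k}=\mu_n$. On $\mathbb C^{2|\mathcal N|}\otimes\mathbb C^K\otimes\mathbb C^2$, let $\boldsymbol\Gamma$ be block diagonal in $\mathbf k$, equal to $\Gamma_K$ at $\mathbf k_n$ and to $\Gamma_K^\sharp$ at $-\mathbf k_n$. Put
$$\mathbf z(\rho)=\big(\sqrt{w_{\mathbf k}}\,e^{-i\mathbf k\cdot\rho}\big)_{\mathbf k},\qquad X_j=\mathbf z(\rho_j)\otimes e_{b_j}\otimes I_2,\qquad\mathcal D_j=\epsilon+i\kappa_j\sigma,$$
and $X=(X_1,\dots,X_N)$. Then
$$\widetilde{\mathcal H}+\epsilon=\bigoplus_j\mathcal D_j+X^*\boldsymbol\Gamma X,\qquad\widetilde{\mathcal W}\widetilde{\mathcal W}^*=X^*(\partial_a\boldsymbol\Gamma)X.$$

Define
$$\mathcal R=\Big(\boldsymbol\Gamma^{-1}+\sum_jX_j\mathcal D_j^{-1}X_j^*\Big)^{-1},$$
and let $\mathcal R^{(j)}$ be the same matrix with the $j$-th term omitted. Since $\operatorname{Re}\boldsymbol\Gamma\ge1/K$ and $\|\boldsymbol\Gamma\|\le CK$, these matrices have norm at most $CK^3$, and $\|\widetilde{\mathcal G}\|\le1/\epsilon$. The Schur complement and Woodbury formulas give
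$$\begin{gathered}\widetilde{\mathcal G}_{jj}=(\mathcal D_j+X_j^*\mathcal R^{(j)}X_j)^{-1},\qquad\mathcal RX_j\mathcal D_j^{-1}=\mathcal R^{(j)}X_j\widetilde{\mathcal G}_{jj},\\\widetilde\Phi=\frac1{2M}\operatorname{tr}\,(\partial_a\boldsymbol\Gamma)(\boldsymbol\Gamma^{-1}-\boldsymbol\Gamma^{-1}\mathcal R\boldsymbol\Gamma^{-1}).\end{gathered} \tag{32}$$

For a matrix $Z$ on this space, write $\{Z\}_b=\sum_{\mathbf k}w_{\mathbf k}Z_{(\mathbf k,b),(\mathbf k,b)}$, a $2\times2$ matrix. The next estimate, proved in Appendix C, takes the place of isotropy.

**Lemma 5.** *Let $O$ be deterministic and block diagonal in $\mathbf k$, with $\|O\|\le1$. Then for every $j$,*
$$\mathbb E\big\|X_j^*O\mathcal R^{(j)}X_j-\{O\,\mathbb E\mathcal R\}_{b_j}\big\|^2\lesssim K^p\delta^2,\qquad\operatorname{Var}(M^{-1}\operatorname{tr}O\mathcal R)\lesssim K^p\delta^2 .$$

## 5. Characterizing the transmission coefficient distribution

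**Theorem 1.** *Assume (1), and let $\eta$ and $k$ be arbitrary. Let $J(\phi)$ be given by (7) and (8) with $c=N/M$. There is an absolute constant $p$ such that, for every $\phi\in(0,\pi)$,*
$$\mathbb E\big|J[f_M](\phi)-J(\phi)\big|\le C(\phi,d_0)\Big(c+\frac1{cB_2}\Big)^p\min(R,\ell)^{-1/p}. \tag{33}$$
*In particular, fix $\eta$ and let $R,\ell\to\infty$ with $N/M\to c\in(0,\infty)$. Then $f_M$ converges weakly in probability to a probability measure $f_c$ that depends only on $c$ and $\eta$. It is characterized by $J[f_c]=J$.*

*Proof.* **Step 1: the averaged medium.** For $s$ in the $b$-th interval put
$$Q(s)=\epsilon+\{\mathbb E\mathcal R\}_b.$$
Applying $\sharp$ to every $2\times2$ block while exchanging $\mathbf k$ and $-\mathbf k$ respects products. This operation fixes $\boldsymbol\Gamma$ and each $X_j\mathcal D_j^{-1}X_j^*$, and hence $\mathcal R$. Thus $Q$ takes values in $\mathbb H$. Since $\operatorname{Re}\mathcal R\ge0$, the function $Q$ is admissible with $u\ge\epsilon$. By (32) and Lemma 5,
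$$\mathbb E\big\|\widetilde{\mathcal G}_{jj}-(i\kappa_j\sigma+Q(s_j))^{-1}\big\|^2\lesssim K^p\delta^2. \tag{34}$$

Let $\mathcal V$ be block diagonal in $(\mathbf k,b)$, with blocks $\Sigma_Q(b)/(K\mu_{\mathbf k})$. Put $\mathcal M=(\boldsymbol\Gamma^{-1}+\mathcal V)^{-1}$, so that $\|\mathcal M\|\le CK^3$. For $O$ as in Lemma 5, the resolvent identity and (32) give
$$\operatorname{tr}O(\mathcal R-\mathcal M)=\operatorname{tr}\mathcal V\mathcal MO\mathcal R-\sum_j\operatorname{tr}\big(\widetilde{\mathcal G}_{jj}\,X_j^*\mathcal MO\mathcal R^{(j)}X_j\big).$$
In the sum, replace the first factor using (34) and the second using Lemma 5. The variables $\kappa_j$ and $b_j$ are independent, and $\sum_j\mathbb P(b_j=b)=N/K$. The expectation of the resulting sum is therefore
$$\frac M{2R}\operatorname{tr}\mathcal V\mathcal MO\,\mathbb E\mathcal R.$$
Since $|M-2R|\le1$, we conclude that
$$|\operatorname{tr}O(\mathbb E\mathcal R-\mathcal M)|\lesssim RK^p\delta. \tag{35}$$
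Consequently $\mathbb E\mathcal R$ may be replaced by $\mathcal M$ in both $Q$ and $\mathbb E\widetilde\Phi$, with error $\lesssim\epsilon^2$.

**Step 2: passage to the continuum.** Regard $\Gamma_K$ as a step kernel on $[0,1]^2$. The block of $\mathcal M$ at $\mathbf k_n$ is exactly the kernel $G^Q_{\mu_n}$ of (20), formed with $\Gamma_K$ in place of $\Gamma$. Its contribution to the trace in (32) is the corresponding $m_{\mu_n}$. The block at $-\mathbf k_n$ gives $G^\sharp$ and $\overline m$.

The kernel $\Gamma_K-\Gamma$ is bounded by $2$, is supported in the $K$ diagonal squares, and equals $1/K$ on the diagonal. By (19), for either kernel and $\mu\ge\mu_0$,
$$\|T_\mu\|\le\frac c{\mu_0\epsilon}.$$
Replacing $\Gamma_K$ by $\Gamma$ thus changes $G_\mu(s,s)$ and $m_\mu$ by $\lesssim K^{-1/2}(\mu_0\epsilon)^{-2}\le\epsilon^3$.

Moreover $\partial_\mu T_\mu=-\mu^{-1}T_\mu(1-\Gamma T_\mu)$. So both quantities are Lipschitz on $[\mu_0,1]$ with constant $\lesssim K^p$, and the sums over $n\in\mathcal N$ are Riemann sums with error $\lesssim K^p/R$. Using (24) to restore $\mu<\mu_0$ in the second formula, we obtain
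$$\big|Q(s)-\epsilon-\langle[G^Q(s,s)]\rangle_{\mu_0}\big|\lesssim\epsilon^2,\qquad\Big|\mathbb E\widetilde\Phi-\frac\pi2\operatorname{Re}\langle\mu\,m(Q)\rangle\Big|\lesssim\epsilon^2. \tag{36}$$

**Step 3: stability and removal of the damping.** We may assume that the first error bound $C\Lambda^p\epsilon^2$ in (36) is at most $\epsilon$. Otherwise (33) is trivial, since both transforms lie in $[0,a]$. Lemma 3 then applies with $\operatorname{Re}E\ge0$ and $|E|\le2\epsilon$, and gives $\|d\|_{L^2}\lesssim\epsilon$.

By (26), (36), the last bound in Lemma 3 and the variance bound in Lemma 5,
$$\mathbb E\Big|\widetilde\Phi-\frac{a-J}{1+a^2}\Big|\lesssim\epsilon^{1/2}.$$
By (31), (34) and the second bound in Lemma 3,
$$M^{-1}\,\mathbb E\operatorname{Re}\operatorname{tr}\mathcal G\lesssim1+\int_0^1\frac{ds}u\lesssim1.$$
Lemma 4 now gives $\mathbb E|\Phi-\Phi_\epsilon|\lesssim\epsilon$. Together with (30) and (31), these estimates prove (33).

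If $N/M\to c$, then (33) and Lemma 1 give $J[f_M](\phi)\to J(\phi)$ in probability for every $\phi$. Probability measures on $[0,1]$ form a weakly compact set and are determined by (5). This proves the last assertion. ∎

## 6. Properties of the limiting distribution

### 6.A. The error of the isotropic model

Let $\bar\tau=\int\tau\,f_c(d\tau)$. By (4), $\bar\tau=\lim_{\phi\to0}2J(\phi)/\phi$.

**Theorem 2.** *For every $\eta$, every $c>0$ and every $\phi\in(0,\pi)$, we have $J(\phi)>J_{\sf iso}(\phi)$. In particular $f_c$ is never the isotropic law. Moreover,*
$$\frac1{1+cB_2}\le\bar\tau\le\frac1{1+\frac8{\pi^2}cB_2}. \tag{37}$$

*Proof.* The intervals $[\theta_\mu^+,\theta_\mu^-]$ are nested, so $|\chi_\mu-\chi_{\mu'}|\le|\beta_\mu-\beta_{\mu'}|$. Taking cosines gives
$$\operatorname{Re}\zeta_\mu\overline{\zeta_{\mu'}}\ge1+t_\mu t_{\mu'}.$$
Averaging in $\mu$ and $\mu'$ gives $q^2\ge1+\langle t(s)\rangle^2$, that is, $\langle t(s)\rangle\le\bar t$. Averaging with the weight $\mu\mu'$ shows that $Z_1=\frac\pi2\langle\mu\zeta\rangle$ satisfies $|Z_1|^2\ge1+J^2$.

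By (9) and (10),
$$Z_1(0)=1+iJ,\qquad Z_1(1)=e^{i\phi}(1-iJ),\qquad|Z_1'|\le\frac\pi2h\bar t.$$
Integrating $(\arg Z_1)'\le|Z_1'|/|Z_1|$ yields
$$\phi-2\arctan J\le\frac{2c}{\sqrt{1+J^2}}\,\mathbb E\frac{\bar t\sqrt{1+\bar t^2}}{\kappa^2+1+\bar t^2}.$$
The last fraction is the product of $\bar t/\sqrt{1+\bar t^2}$ and $(1+\bar t^2)/(\kappa^2+1+\bar t^2)$, so it is strictly increasing in $\bar t$. Since $\bar t<J$, we obtain
$$\phi<\Psi(J(\phi)). \tag{38}$$
Hence $J>J_{\sf iso}$. As $\Psi(J)\le2J(1+cB_2)$, the lower bound in (37) follows too.

For the upper bound, (10) and $\langle\mu t\rangle'=0$ give
$$\langle\mu t\chi\rangle'=h\Big\langle\frac{(\chi-\psi)\sin(\chi-\psi)}{\cos\beta}+t\sin\beta\cos(\chi-\psi)\Big\rangle\ge h\cos^2\frac\phi2\,\langle t^2\rangle.$$
Integrate this using $\chi(0)=\beta(0)$, $\chi(1)=\phi-\beta(1)$ and $\beta\ge t\cos^2(\phi/2)$. By Cauchy–Schwarz, $\langle\mu t^2\rangle\ge2J^2/\pi$ and $\langle t^2\rangle\ge8J^2/\pi^2$. The result is
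$$\phi\ge J\Big(2+\frac{4h}\pi\Big)\cos^2\frac\phi2 .$$
As $\phi\to0$ we have $q\to1$ and $h\to4cB_2/\pi$, which gives the upper bound. ∎

The left side of (37) is the mean found in [1]. The true mean exceeds it by less than $24\%$, for every material and every $c$. The next theorem shows that the factor $\pi^2/8$ cannot be reduced.

### 6.B. Universal behavior of deep media

**Theorem 3.** *As $cB_2\to\infty$, uniformly in $\phi\in(0,\pi)$ and in $\eta$,*
$$J(\phi)=\frac{\pi^2}{8cB_2}\cdot\frac\phi2\,\Big(1+O\Big(\frac1{cB_2}\Big)\Big). \tag{39}$$
*There is also an absolute constant $\delta_0>0$ with the following property. Fix $\eta$, assume (1), and let $c=N/M\to\infty$ with $c\le\min(R,\ell)^{\delta_0}$. Then for every continuous $F$ on $[0,1]$,*
$$\frac cM\sum_{i=1}^M\tau_iF(\tau_i)\longrightarrow\frac{\pi^2}{8B_2}\int_0^1\frac{F(\tau)\,d\tau}{2\sqrt{1-\tau}}\qquad\text{in probability}. \tag{40}$$
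*In particular, $\tau_1\to1$ and $\sum\tau_i^2/\sum\tau_i\to2/3$ in probability.*

*Proof.* By (16) and $q\ge1$, we have $h\ge\frac4{3\pi}(cB_2-1)$. By (13) and (14), $\bar t<J=O(1/h)$, so $q=1+O(h^{-2})$. Since
$$\frac{B_2}q\le\mathbb E\frac q{\kappa^2+q^2}\le qB_2,$$
we get $h=\frac4\pi cB_2(1+O(h^{-2}))$. Now (14) gives (39). All constants here are absolute.

Take $\delta_0=1/(2p(p+1))$, with $p$ from (33). Then (33) and (39) give
$$cJ[f_M](\phi)\to\frac{\pi^2}{8B_2}\cdot\frac\phi2$$
in probability for every $\phi$. By (4), the measures $c\tau f_M(d\tau)$ have masses bounded in probability. Their Stieltjes transforms converge on an interval to that of the measure on the right of (40). This proves (40), and the last two claims follow by choosing $F$. ∎

The prefactor in (39) agrees with the classical diffusion estimate of the mean transmission [4]. For the layer thickness $\ell\ge\sqrt{D\lambda}$ used in [1], the second part of the theorem covers $M\ll N\le M^{1+\delta_0/3}$.

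### 6.C. The transition at perfect transmission

**Theorem 4.** *Let $\eta$ be arbitrary.*

*(a) If $c>1$, there is a constant $\varrho_c\in(0,\infty)$ such that*
$$f_c([1-x,1])\sim\varrho_c\sqrt x\qquad(x\downarrow0).$$
*As $cB_2\to\infty$, we have $\varrho_c=\frac{\pi^2}{8cB_2}\big(1+O(1/(cB_2))\big)$.*

*(b) If $0<c\le1$, then $f_c(\{1\})=1-c$.*

*(c) If $c=1$ and $\mathbb E\alpha^{-2}<\infty$, then*
$$f_1([1-x,1])\sim\frac{3\sqrt3}4\Big(\frac{x\log(1/x)}{36\pi}\Big)^{1/3}\qquad(x\downarrow0).$$

*Proof.* We use Karamata's Tauberian theorem for Stieltjes transforms [20, §1.7] in the following form. Let $V$ be the distribution function of a finite measure on $[0,\infty)$, let $0<\nu<1$, and let $l$ be slowly varying at $0$. Then, as $x\downarrow0$,
$$\int\frac{dV(y)}{1+y/x}\sim\frac{\pi\nu}{\sin\pi\nu}\,x^\nu l(x)\quad\Longrightarrow\quad V(x)\sim x^\nu l(x). \tag{41}$$
We take $V(x)=f_c([1-x,1])$ and $x=a^{-2}$. By (14) and $h\le4c/\pi$, the transform $J$ is bounded below as $\phi\uparrow\pi$. By (5), the integral in (41) is therefore asymptotic to $J/a$.

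(a) As $q\to\infty$, the left side of (16) tends to $c>1$ and the right side tends to $1$. So $q$ stays bounded as $\phi\uparrow\pi$. Hence $h$ is bounded above and below. By (13) and (14), so are $J$ and $\bar t$.

Apply (17) to $\theta^+(s)$ and to $\phi-\theta^-(1-s)$. This gives
$$\pi-2\beta(s)\ge\theta_*(s)+\theta_*(1-s),$$
and the right side has a positive lower bound uniform in $s$, $\mu$ and $\phi$ near $\pi$. Thus $t$ is bounded and (12) holds uniformly.

The solutions therefore form a precompact family as $\phi\uparrow\pi$. Every limit point solves (7) and (8) at $\phi=\pi$, with $\psi_0>0$ and $\sup\beta<\pi/2$. Appendix D shows that there is only one such solution. Hence $J(\pi-)$ exists and lies in $(0,\infty)$. Now (41) with $\nu=1/2$ gives $\varrho_c=2J(\pi-)/\pi$, and (39) gives its asymptotics.

(b) Since $\operatorname{rank}S_{11}\le N$, at least $M-N$ coefficients equal $1$. Thus $f_c(\{1\})\ge1-c$.

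For the converse, use a single layer and add independent scatterers until $N/M\to c'>1$. Each added scatterer changes $S_{11}$ by rank at most one. This follows by applying the Schur complement formula to $A+\epsilon$ and letting $\epsilon\downarrow0$. Interlacing of singular values gives
$$f_c((1-x,1])\le f_{c'}([1-x,1])+c'-c.$$
Let $x\downarrow0$, use (a), and then let $c'\downarrow1$.

(c) For $c=1$ and finite $J$,
$$\Psi(J)\le2\arctan J+\frac{2J}{1+J^2}<\pi.$$
So (38) forces $J\to\infty$ as $\phi\uparrow\pi$, and $q\to\infty$ by (13). Since $\mathbb E\kappa^2<\infty$, we have $hq=\frac4\pi(1+O(q^{-2}))$. Hence $h\to0$ and $\bar t=4/(\pi h)+O(h)$.

By (15), $Y_\mu=\coth(h/2\mu)+O(h)$ uniformly in $\mu$. The function $\coth z-1/z$ is bounded for $z>0$ and equals $z/3+O(z^3)$ near $0$. Splitting the average at $\mu=h$ gives
$$\langle Y\rangle=\frac4{\pi h}+\frac h{3\pi}\log\frac1h+O(h).$$
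Averaging (18) therefore gives
$$\Big\langle\frac{1+Y^2}{a+Y}\Big\rangle=\frac h{3\pi}\log\frac1h+O(h).$$
Since $hY_\mu\to2\mu$ uniformly, this forces $ah\to\infty$. The left side is then asymptotic to $2/(ah^2)$, so $ah^3\log(1/h)\to6\pi$. By (8) and (18),
$$J\sim\frac\pi{2h}\sim\frac\pi2\Big(\frac{a\log a}{18\pi}\Big)^{1/3}.$$
Apply (41) with $\nu=1/3$. ∎

A transmission coefficient $\tau$ corresponds to the reciprocal pair $(1\pm\sqrt{1-\tau})/(1\mp\sqrt{1-\tau})$ of squared singular values of the transfer matrix [1]. Part (a) thus says that, for every $c>1$, the limiting distribution function of these values has a finite positive derivative at $1$. Part (b) says that it jumps there for $c<1$. This answers, in that pointwise sense, the question about a density at perfect transmission raised in [1, §6.A]. The logarithm in (c) comes from grazing directions, and its constant does not depend on the material.

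## Appendices

### A. Derivation of Eq. (28)

By (27) and the Schur test, $\mathcal L$ is bounded. For real $F\in L^2$, symmetry and (27) give
$$\|vF\|^2-(vF,\mathcal L\,vF)=\frac12\iint\mathcal L(s,s')v(s)v(s')\big(F(s)-F(s')\big)^2+\int vgF^2. \tag{42}$$
By (25) and the equations for $r^\pm$,
$$\|G^P_\mu(s,s')\|_2^2\ge e^{-h|s-s'|/\mu}\qquad(s\ne s').$$
Cut $[0,1]$ into $n=\lceil h\rceil$ equal intervals $I_1,\dots,I_n$. For an absolute $c_0>0$, we then have $\mathcal L\ge c_0\omega_P$ on each $I_i\times I_{i+1}$ and $g\ge c_0\sin\phi$ on $I_n$.

The triangle inequality in $L^2(I_i\times I_{i+1})$ gives
$$\|F\|_{L^2(I_i)}\le\|F\|_{L^2(I_{i+1})}+\Big(n\iint_{I_i\times I_{i+1}}(F(s)-F(s'))^2\Big)^{1/2}.$$
Iterate this inequality and use $\bar t\le v\le q$. It follows that (42) is at least
$$\frac{\min(\omega_P\bar t^{\,2},\ \bar t\sin\phi)}{Cn^3q^2}\,\|vF\|^2 .$$
Here $q\le\sec(\phi/2)$, so $h$ and $\omega_P$ are comparable to $cB_2$. Also $\bar t\ge\phi/(2h+4)$ by (13) and (14). The kernel $\mathcal L$ is symmetric and nonnegative, so its norm is the supremum of its quadratic form on the unit sphere. This proves (28).

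### B. Derivation of Eq. (31)

We have $|\mu_n|^2\ge\big||n|-R\big|/R$, and $|\mu_n|\ge|n|/(2R)$ for $|n|\ge2R$. With (1) and $\mu_0\ge R^{-1/2}$, this gives
$$\sum_{|\mu_n|<\mu_0}|\mu_n|^{-1}\le CR\mu_0,\qquad\sum_{|n|<R}\mu_n^{-3/2}\le CR,\qquad\sum_{|\mu_n|\ge\mu_0}|\mu_n|^{-3}\le CR\mu_0^{-3}.$$
In particular,
$$\sum_{n\in\mathcal N}w_n=1+O(\mu_0),\qquad\sum_{n\in\mathcal N}w_n^2\le CR^{-1}\mu_0^{-1/2}.$$
For off-diagonal entries we use Parseval's identity in the uniform variable $x_j-x_l$. Since the total intensity of the $y_j$ is uniform, we also have
$$\sum_{j\ne l}\mathbb EF(y_j,y_l)\le\frac{N^2}{L^2}\iint_{[0,L]^2}F\qquad\text{for }F\ge0.$$

We claim that $\mathcal H-\widetilde{\mathcal H}=E_1+E_2$, with
$$\operatorname{rank}E_1\le CR\mu_0,\qquad\mathbb E\|E_2\|_2^2\lesssim R\mu_0 .$$
There are five contributions.

1. Replacing $\mathcal W\mathcal W^*$ by $\widetilde{\mathcal W}\widetilde{\mathcal W}^*$ is a change of rank at most $CR\mu_0$.

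2. The remaining error in each diagonal $2\times2$ block is $O(\mu_0+1/K)$.

3. For $j\ne l$, the terms with $n\in\mathcal N$ agree unless $b_j=b_l$. Their contribution to the expected squared Hilbert–Schmidt norm is at most $CN^2K^{-1}\sum_{\mathcal N}w_n^2\lesssim R\mu_0$.

4. The evanescent terms of (2) with $|\mu_n|\ge\mu_0$ contribute at most
$$C\sum|w_n|^2\frac{N^2}{L|\mu_n|}\lesssim\frac R{L\mu_0^3}\le R\mu_0.$$

5. For each $n$ with $|\mu_n|<\mu_0$, propagating or not, cut the slab into $K_n=\lceil1/|\mu_n|\rceil$ equal strips. The $n$-th term of (2) factorizes when $y_j>y_l$, and also when $y_j<y_l$. So its entries joining different strips form a matrix of rank at most $2K_n$, and $\sum K_n\le CR\mu_0$. The off-diagonal entries within strips contribute at most $C\sum|w_n|^2N^2/K_n\lesssim R\mu_0$.

This proves the claim.

Both $\mathcal G$ and $\widetilde{\mathcal G}$ have norm at most $1/\epsilon$. The resolvent identity and Weyl's inequalities give
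$$\mathbb E\|\mathcal G-\widetilde{\mathcal G}\|_2^2\lesssim R\mu_0\epsilon^{-4}.$$
In addition,
$$\|\mathcal W\mathcal W^*-\widetilde{\mathcal W}\widetilde{\mathcal W}^*\|_1\lesssim R\mu_0,\qquad\mathbb E\|\widetilde{\mathcal W}\widetilde{\mathcal W}^*\|_2^2\le CN+2N^2\sum_{\mathcal N}w_n^2\lesssim R\mu_0^{-1/2}.$$
By Cauchy–Schwarz, the left side of (31) is $\lesssim\mu_0/\epsilon+\mu_0^{1/4}\epsilon^{-2}\lesssim\epsilon^{1/2}$.

### C. Proof of Lemma 5

We use the Efron–Stein inequality in the following form. If changing any one of $N$ independent variables changes a function by at most $x$, then its variance is at most $Nx^2$. Changing one scatterer changes $\mathcal R$ by a matrix of rank at most $4$ and norm at most $CK^3$. This proves the variance bound.

For the other bound, we lose only a factor $4K$ by treating each $b$ and each of the four matrix entries separately, without conditioning on $b_j$. Let $Z=(Z_{\mathbf k\mathbf k'})$ be the corresponding submatrix of $O\mathcal R^{(j)}$. It is independent of $\rho_j=(x,y)$, and $\|Z\|\le CK^3$. Write
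$$\mathbf z^*Z\mathbf z=\sum_{r\in\mathbb Z}e^{irx/R}Z_r(y),\qquad Z_r(y)=\sum_{k_x-k_x'=r/R}\sqrt{w_{\mathbf k}w_{\mathbf k'}}\,Z_{\mathbf k\mathbf k'}\,e^{i(k_y-k'_y)y}.$$
Different values of $r$ are orthogonal in $x$. We split the terms into three groups and use $w_{\mathbf k}\le1/(R\mu_0)$.

*The terms $\mathbf k=\mathbf k'$.* Their sum has variance $\lesssim K^p/R$ by Efron–Stein. Since $\mathcal R-\mathcal R^{(j)}$ has rank at most $2$, its mean differs from the relevant entry of $\{O\,\mathbb E\mathcal R\}_b$ by at most $CK^p/R$.

*The terms $0<|r|\le R\ell^{-1/2}$.* Translating all other scatterers by $x_0$ in the periodic direction preserves their law. Because $O$ and $\boldsymbol\Gamma$ are block diagonal in $\mathbf k$, it multiplies $Z_r(y)$ by $e^{-irx_0/R}$. Hence $\mathbb EZ_r(y)=0$ for each fixed $y$. Efron–Stein gives $\mathbb E|Z_r(y)|^2\lesssim K^p/R$. The total contribution of this group is $\lesssim K^p\ell^{-1/2}$.

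*The remaining terms.* These have either $|r|>R\ell^{-1/2}$, or $r=0$ and $\mathbf k\ne\mathbf k'$. For fixed $r$, their frequencies in $y$ are
$$\pm(\mu_{n+r}-\mu_n)\quad(r\ne0),\qquad\pm(\mu_{n+r}+\mu_n).$$
As a function of real $n\in(-R,R)$, $\mu_n$ has second derivative at most $-R^{-2}$. So $\mu_{n+r}-\mu_n$ is monotone with slope at least $|r|/R^2$ in modulus, and $\mu_{n+r}+\mu_n$ has second derivative at most $-2R^{-2}$. In both cases an interval of length $1/\ell$ contains at most $C(1+R\ell^{-1/2})$ frequencies, counted with multiplicity.

Majorize the indicator of the layer containing $y$ by a multiple of a Fejér kernel whose Fourier transform is supported in $[-1/\ell,1/\ell]$ and bounded by $C\ell$. Expanding the square shows that the mean square in $y$ is at most $C(1+R\ell^{-1/2})$ times the sum of the squared moduli of the coefficients. Summing over $r$ gives at most
$$C(1+R\ell^{-1/2})\frac{\|Z\|_2^2}{(R\mu_0)^2}\le CK^p(R^{-1}+\ell^{-1/2}).$$
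The three estimates together prove the lemma.

### D. Uniqueness at $\phi=\pi$

Let $P$ and $Q$ come from two solutions at $\phi=\pi$ with $\psi_0>0$ and $\sup\beta<\pi/2$. Delete the multiples of $i\sigma$ from $\Sigma_P$ and $\Sigma_Q$. This removes the phases omitted in (25), and can only decrease $|\Sigma_P-\Sigma_Q|$.

Since $\cos\beta\ne0$, formula (25) still gives the unique Green's function of (22). Hence (21), (23) and the first equation in (26) remain valid. Now $g=0$, so $\mathcal Lv=v$. From (29) we get $d\le\mathcal Ld$, whereas symmetry gives $\int v\,\mathcal Ld=\int vd$. Thus equality holds throughout (29) for almost every $s$.

It follows that, for almost every $(s,s',\mu)$ with $P(s')\ne Q(s')$,
$$\|G^P(s,s')(\Sigma_P-\Sigma_Q)(s')G^Q(s',s)\|_1=\|G^P(s,s')\|_2\,\|G^Q(s',s)\|_2\,\sqrt{\omega_P\omega_Q}\,|Q-P|(s'). \tag{43}$$
At such an $s'$, write $\sigma(\Sigma_P-\Sigma_Q)=|\Sigma_P-\Sigma_Q|\,U(\vartheta)$. Let $\bar\theta^\pm$ be the mean of the angles $\theta_\mu^\pm(s')$ of the two solutions. By (25), the left side of (43) equals
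$$\|G^P\|_2\,\|G^Q\|_2\,|\Sigma_P-\Sigma_Q|\times\begin{cases}|\sin(\vartheta-\bar\theta^-)|,&s<s',\\|\sin(\vartheta-\bar\theta^+)|,&s>s'.\end{cases}$$
By (19), equality in (43) requires both sines to have modulus $1$. As in Lemma 2, $\beta>0$ for both solutions, so $0<\bar\theta^--\bar\theta^+<\pi$ and this is impossible. Hence $P=Q$.
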